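# Exact subspace growth and generic finite termination of flexible inner-outer Krylov methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flexible inner-outer method, every outer step is preconditioned by another Krylov iteration. Simoncini and Szyld gave the lower bound $m+k-1$ for the dimension of the span of $k$ inner bases of length $m$. We show that, as long as the inner iterates are nonzero, this span is a Krylov subspace, and we determine its dimension exactly. The largest possible value is $\min\{km,g\}$, where $g$ is the grade of the initial residual. It is attained by Galerkin inner methods, and by inner GMRES if the field of values excludes the origin.

We then prove that untruncated FGMRES with inner GMRES reaches the exact solution in several situations, in exact arithmetic and with no assumption on the size of the inner residuals. If the inner matrix is shifted, this holds for every nonsingular system and all but finitely many real shifts. Without a shift, and with at least two inner steps per cycle, it holds for almost every initial residual when the matrix is normal. The same is true for all but finitely many real translates of any matrix, and for almost every matrix similar to a given nonsingular one. The growth is maximal in all these cases, except possibly for real normal matrices with purely imaginary eigenvalues.

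**Key words.** flexible Krylov methods, inner-outer iteration, FGMRES, breakdown, finite termination

**AMS subject classifications.** 65F10, 65F08, 15A06

## 1. Introduction

We are concerned with the nonsingular linear system

$$Ax=b,\qquad A\in\mathbb F^{n\times n},\quad \mathbb F=\mathbb R\text{ or }\mathbb C, \tag{1.1}$$

solved by a flexible Krylov subspace method whose preconditioning step is a second Krylov iteration. The prototype is FGMRES with $m$ steps of GMRES in each outer step, or cycle [8]; see [11], [12], [13] for related schemes.

A common framework for these methods is due to Simoncini and Szyld [10]. Let $\mathcal B_k$ collect the inner bases of the first $k$ cycles. Their main result [10, Theorem 5.2] is the bound

$$\dim\mathcal R(\mathcal B_k)\ge m+k-1, \tag{1.2}$$

obtained when there is no breakdown and the minimal polynomial has degree greater than $km$. It leaves two questions open. The first is the true dimension, since $\mathcal B_k$ has $km$ columns. The second is convergence. The iterate comes from a subspace of $\mathcal R(\mathcal B_k)$ of dimension at most $k$, and Güttel and Pearson [6, section 2.3] point out that (1.2) implies neither convergence nor finite termination.

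The guarantees for FGMRES that we know of require accurate inner solves. Building on a residual estimate from [6], [13], Güttel and Nyman [4] proved geometric convergence without breakdown when all relative inner residuals are at most $1/2$. They also showed that stagnation or breakdown may occur for larger tolerances. In [5] they treat inner solves that stay close to a fixed preconditioner for which the preconditioned field of values excludes the origin. GMRESR [12] avoids breakdown by using a different outer recurrence and, when needed, a product with the transpose.

In section 3 we answer the first question. Theorem 3.1 replaces (1.2) with an identity. It allows truncation and arbitrary inner lengths, and it needs no hypothesis on the minimal polynomial. In the standard cases of Corollary 3.3, the dimension grows by $m$ per cycle until the Krylov subspace is exhausted.

Sections 4–6 address the second question for FGMRES with inner GMRES, however inaccurate the inner solves may be. In section 5 the inner method is applied to $A+\sigma I$, while the outer method still solves (1.1). For every $A$ and $b$, all but finitely many real $\sigma$ give maximal growth and termination at the solution. In section 6 we study the unmodified method with at least two inner steps per cycle. We prove termination at the solution for almost every initial residual in three cases, one of which comprises all nonsingular normal matrices. The proof for that case shows that suitably graded initial residuals bring all the outer basis vectors close to invariant subspaces at the same time. In section 7 we show that for almost every system, with fixed $2\le m<n$, exactly $n$ cycles are needed.

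We do not settle whether the unmodified method terminates at the solution for every fixed nonnormal matrix and almost every initial residual. All statements refer to exact arithmetic, and they give no rate of convergence. "Almost every" refers to Lebesgue measure, and $A$ may include a fixed preconditioner.

## 2. Setting and notation

Let $r_0=b-Ax_0\ne0$, $\beta=\|r_0\|$, and $\mathcal K_m(A,v)=\operatorname{span}\{v,Av,\dots,A^{m-1}v\}$. The grade of $v$ is $\gamma(v)=\dim\mathcal K_n(A,v)$. We write $g=\gamma(r_0)$ and denote by $d$ the degree of the minimal polynomial of $A$. Then $g\le d$, with equality for almost every $r_0$.

An inner-outer method starts from $w_1=r_0/\beta$. Cycle $j$ computes an inner iterate $z_j\in\mathcal K_{m_j}(A,w_j)$ and then forms

$$t_{j+1,j}w_{j+1}=Az_j-\sum_{i=1}^jt_{ij}w_i . \tag{2.1}$$

The process stops at the first cycle $k_*$, if any, in which the right-hand side vanishes. Full Arnoldi, truncated Arnoldi, and two-sided Lanczos recurrences all have this form. As in [10], let

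$$W_k=[w_1,\dots,w_k],\qquad Z_k=[z_1,\dots,z_k],\qquad \mathcal B_k=[V^{(1)},\dots,V^{(k)}],\qquad p_k=\sum_{j=1}^km_j,$$

where the columns of $V^{(j)}$ form a basis of $\mathcal K_{m_j}(A,w_j)$. Clearly $\dim\mathcal R(\mathcal B_k)\le\min\{p_k,g\}$. We say that the *growth is maximal* if equality holds in every cycle performed.

In FGMRES, $t_{ij}=w_i^*Az_j$ and the $w_j$ are orthonormal, so that $k_*\le g$. The iterate $x_k$ minimizes the norm of $r_k=b-Ax_k$ over $x_0+\mathcal R(Z_k)$. With the inner residuals $\rho_j=w_j-Az_j$, the square Hessenberg matrix of the process is

$$\bar T_k=W_k^*AZ_k=I-W_k^*[\rho_1,\dots,\rho_k]. \tag{2.2}$$

Inner methods always start from zero. The following facts are known; see [1], [8, Proposition 2.2], and [10, section 6].

**Lemma 2.1.** *In FGMRES, let $1\le k\le k_*$. Then $r_{k-1}\neq0$. If $\bar T_k$ is nonsingular, then $\operatorname{rank}Z_k=k$ and $\|r_k\|<\|r_{k-1}\|$. If in addition $k=k_*$, then $r_k=0$.*

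*Proof.* Let $T_{k-1}$ be the $k\times(k-1)$ matrix of coefficients in (2.1). Then $r_{k-1}=W_ky$ with $y=\beta e_1-T_{k-1}u$ for some $u$. Here $y\ne0$, because $[e_1,T_{k-1}]$ is triangular with nonzero diagonal.

Let $\bar T_k$ be nonsingular. The rank of $Z_k$ is $k$ by (2.2). If $\|r_k\|=\|r_{k-1}\|$, then $r_{k-1}=r_k\perp\mathcal R(AZ_k)$, which gives the contradiction $y^*\bar T_k=0$. For $k=k_*$ we have $AZ_k=W_k\bar T_k$, so $r_0\in\mathcal R(AZ_k)$. ∎

The next lemma is the algebraic content of the threshold $1/2$ found by Güttel and Nyman [4, section 3]. We give a direct proof, since we shall apply it to limits of the matrices (2.2).

**Lemma 2.2.** *An upper Hessenberg matrix $H$ of order $k$ with $\|(I-H)e_j\|\le1/2$ for all $j$ is nonsingular.*

*Proof.* Let $y^*H=0$. Put $s_j=|y_1|^2+\dots+|y_j|^2$, $s_0=0$, and $s_{k+1}=s_k$. Since $\bar y_j=y^*(I-H)e_j$, the Hessenberg structure gives $s_j-s_{j-1}\le s_{j+1}/4$. Hence $s_{j-1}\le s_j/2$ implies $s_j\le s_{j+1}/2$. By induction $s_k\le s_k/2$, so $y=0$. ∎

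## 3. The span of the inner bases

In this section the coefficients in (2.1) are arbitrary. It is known that the vectors generated lie in a larger Krylov subspace [10, Lemma 2.2], [12]. That the inner bases fill such a subspace is noted in [10, Remark 3.1] under a full rank assumption; cf. [9] for restarted methods. We determine the rank by keeping track of exact polynomial degrees.

For $z_j\ne0$ define

$$\delta_j=\min\{i: z_j\in\mathcal K_i(A,w_j)\},\qquad D_j=\delta_1+\dots+\delta_j,\qquad D_0=0.$$

Thus $1\le\delta_j\le m_j$. For inner GMRES, $\delta_j$ is the last inner step that reduced the residual norm.

**Theorem 3.1.** *Suppose that $k$ cycles are performed and that $z_j\ne0$ for $j<k$. Then*

$$\mathcal R(\mathcal B_k)=\mathcal K_{N_k}(A,r_0),\qquad N_k=\max_{1\le j\le k}(D_{j-1}+m_j), \tag{3.1}$$

*and therefore $\dim\mathcal R(\mathcal B_k)=\min\{N_k,g\}$. Suppose also that $z_k\ne0$. If $D_k\le g$, then $\operatorname{rank}Z_k=k$. If $D_k<g$, then the process does not stop at cycle $k$.*

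*Proof.* Write $z_j=q_j(A)w_j$ with $\deg q_j=\delta_j-1$. By (2.1), $w_j=\phi_j(A)r_0$, where $\phi_1=1/\beta$ and

$$t_{j+1,j}\phi_{j+1}(\xi)=\xi q_j(\xi)\phi_j(\xi)-\sum_{i=1}^jt_{ij}\phi_i(\xi). \tag{3.2}$$

If $\deg\phi_i=D_{i-1}$ for $i\le j$, then the first term on the right has degree $D_j$ and all the others have smaller degree. By induction, $\deg\phi_j=D_{j-1}$ for $j\le k$.

The degrees of the polynomials $\xi^i\phi_j$, $0\le i<m_j$, fill the integer interval $[D_{j-1},D_{j-1}+m_j-1]$. Since $D_j\le D_{j-1}+m_j$, the union of these intervals over $j\le k$ is $[0,N_k-1]$. These polynomials therefore span the space of polynomials of degree less than $N_k$. Evaluating them at $A$ and applying them to $r_0$ gives (3.1).

Finally, $\psi\mapsto\psi(A)r_0$ is injective on polynomials of degree less than $g$. The vectors $z_j$ are the images of polynomials of distinct degrees $D_j-1$. The right-hand side of (2.1) for $j=k$ is the image of a polynomial of degree $D_k$. The last two assertions follow. ∎

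For $m_j=m$ we obtain $N_k=m+\delta_1+\dots+\delta_{k-1}$. The value in (1.2) thus corresponds to the extreme case $\delta_1=\dots=\delta_{k-1}=1$. To describe the opposite case, call cycle $j$ *full* if $z_j\ne0$ and either $\delta_j=m_j$ or $\gamma(w_j)\le m_j$.

**Lemma 3.2.** *Suppose that $k$ cycles are performed and that the first $k-1$ are full. Then $\mathcal R(\mathcal B_k)=\mathcal K_{p_k}(A,r_0)$, and $\delta_j=m_j$ for every $j<k$ with $p_j<g$.*

*Proof.* If $\delta_j=m_j$ for all $j<k$, then $N_k=p_k$. Otherwise let $j$ be the first index with $\delta_j<m_j$. Then $\gamma(w_j)\le m_j$ and $\deg\phi_j=p_{j-1}$, so a nonzero polynomial of degree at most $p_j$ annihilates $r_0$. Hence $g\le p_j\le\min\{N_k,p_k\}$, and both assertions follow. ∎

The orthogonality arguments in the next proof are the classical ones that exclude stagnation; cf. [1], [2].

**Corollary 3.3.** *The following hold for every $r_0\neq0$ and every outer recurrence (2.1).*

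(a) *If the inner iterates satisfy the Galerkin condition $\rho_j\perp\mathcal K_{m_j}(A,w_j)$, as in CG or FOM, then all cycles are full and the growth is maximal.*

(b) *The same is true if $z_j$ is the $m_j$th GMRES iterate for $Mz=w_j$, where $M=A+\sigma I$ and $v^*Mv\ne0$ for all $0\neq v\in\mathbb F^n$. The value $\sigma=0$ is allowed.*

(c) *If $A^*=\pm A$ and the inner method is GMRES for $Az=w_j$ with $m_j=m\ge2$, then $\dim\mathcal R(\mathcal B_k)\ge\min\{(m-1)k+1,g\}$.*

*Proof.* For (a) and (b), fix a cycle and omit its index. Let $\rho=w-Mz$, with $M=A$ in (a), and note that $\mathcal K_i(M,w)=\mathcal K_i(A,w)$. Suppose that $z\in\mathcal K_{m-1}(A,w)$, where $\mathcal K_0=\{0\}$. Then $\rho\in\mathcal K_m(A,w)$. In (a) this gives $\rho^*\rho=0$. In (b) it gives $\rho^*M\rho=0$, because $\rho\perp M\mathcal K_m(A,w)$. In both cases $\rho=0$, so $z\ne0$ and $\gamma(w)\le m$. Every cycle is therefore full, and Lemma 3.2 applies.

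In (c), if $z_j\in\mathcal K_{m-2}(A,w_j)$, then $A^2\rho_j\in A\mathcal K_m(A,w_j)$. Hence $0=\rho_j^*A^2\rho_j=\pm\|A\rho_j\|^2$. It follows that $z_j\neq0$ in every cycle, and that either $\delta_j\ge m-1$ or $\rho_j=0$. If $\rho_j=0$ for some $j<k$, then $(1-\xi q_j)\phi_j$ annihilates $r_0$, so $g\le D_j\le N_k$. Otherwise $N_k\ge(k-1)(m-1)+m$. ∎

*Example 3.4.* Let $A$ be real skew-symmetric, and let $m\ge3$ be odd. The vectors $A^iw$ with $i$ odd are orthogonal to those with $i$ even. The projection $Az$ of $w$ onto $A\mathcal K_m(A,w)$ therefore involves only even powers. Thus $\delta_j\le m-1$, and the bound in (c) is attained.

*Remark 3.5.* Hypothesis (5.3) of [10] formally allows any vector of $\mathcal R(\mathcal B_{j-2})$ to be added when $w_j$ is formed, whereas (2.1) uses only outer basis vectors. Some restriction of this kind is needed. For $m=3$ and $v$ of large grade, the starting vectors $v$, $Av$, and $A(Av)+(v-A^2v)=v$ satisfy that hypothesis, yet $\dim\mathcal R(\mathcal B_3)=4<m+2$.

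## 4. Dependence on parameters

Theorem 3.1 excludes breakdown only while $D_k<g$, typically for about $g/m$ cycles. Later cycles need a different argument. From now on the outer method is FGMRES, and $z_j$ is the $m_j$th GMRES iterate for $Mz=w_j$, where $M$ is $A$ or a shift of $A$.

We call $(m_1,m_2,\dots)$ the *schedule*. Only its first $n$ entries matter, and all values $m_j\ge n$ act alike. There are thus finitely many essentially different schedules. We may fix the schedule in each proof and take a finite union of exceptional sets at the end. The results then cover any adaptive inner stopping rule, since each run follows some schedule.

The next lemma says that the behavior of the method is constant outside an algebraic set. Joubert [7] used this type of argument for the breakdown of Lanczos methods.

**Lemma 4.1.** *Fix a schedule. Let the entries of $A$, $M$, and $r_0$ belong to the field $\mathbb K$ of rational functions of $\theta\in\mathbb R^L$ with coefficients in $\mathbb F$. Assume that $\det A$, $\det M$, and $r_0$ are not identically zero. Then there is a nonzero real polynomial $P$ such that the following hold on $\Omega=\{\theta:P(\theta)\ne0\}$.*

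(i) *The data are defined, $A$ and $M$ are nonsingular, and $r_0\ne0$.*

(ii) *The integers $g$ and $k_*$ are constant, as are $\dim\mathcal R(\mathcal B_k)$ and $\operatorname{rank}\bar T_k$ for $k\le k_*$.*

(iii) *Each $w_j$, $j\le k_*$, is a positive multiple of $\hat w_j(\theta)$, where $\hat w_j\in\mathbb K^n$ is given by (4.1) below.*

*Proof.* Let conjugation act on the coefficients of the elements of $\mathbb K$. For $0\ne v\in\mathbb K^n$ we have $v^*v\ne0$, since this function takes the values $\|v(\theta)\|^2$. Hence every subspace of $\mathbb K^n$ has an orthogonal projector $V(V^*V)^{-1}V^*$, where $V$ is any basis matrix. Define $\hat w_1=r_0$ and

$$\hat z_j=M^{-1}\Pi_j\hat w_j,\qquad \hat w_{j+1}=A\hat z_j-\sum_{i=1}^j\frac{\hat w_i^*A\hat z_j}{\hat w_i^*\hat w_i}\,\hat w_i, \tag{4.1}$$

where $\Pi_j$ projects onto the span of $M\hat w_j,\dots,M^{m_j}\hat w_j$ over $\mathbb K$. Stop when $\hat w_{j+1}=0$. By orthogonality this happens for some $j\le n$.

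A nonzero matrix over $\mathbb K$ keeps its rank wherever its entries are defined and one chosen nonzero minor of largest order does not vanish. Choose such a minor for each nonzero matrix among the following: $A$, $M$, the $\hat w_j$, the Krylov matrix of $r_0$, the basis matrices defining the $\Pi_j$, the matrices with columns $A^i\hat w_j$ ($i<m_j$, $j\le k$), and the matrices $(\hat w_i^*A\hat z_j)_{i,j\le k}$. Let $P$ be the product of the squared moduli of the numerators of these minors and of all the denominators that occur.

On $\Omega$, (4.1) specializes to the numerical process without normalization. The inner iterate is homogeneous in $w_j$, so normalization only introduces positive factors. ∎

The complement of $\Omega$ has measure zero, and it is finite if $L=1$. A statement about the integers in (ii) holds throughout $\Omega$ as soon as it holds at one point of $\Omega$. In particular, it suffices to verify it on a nonempty open set of parameters. The following lemma produces such sets from single examples.

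**Lemma 4.2.** *Let $M=A$ and fix a schedule. If $k_*\ge k$ for a pair $(A,r_0)$, then the same is true for all nearby pairs, and $w_1,\dots,w_k$ depend continuously on the pair.*

*Proof.* By (2.1) and induction, it suffices to show that the residual $\rho(A,w)$ after $m$ GMRES steps is continuous. If $\gamma(w)>m$, then $[Aw,\dots,A^mw]$ has full column rank, and the projector onto its range is continuous at $(A,w)$. If $\gamma(w)\le m$, then $\pi(A)w=0$ for some $\pi$ with $\deg\pi\le m$ and $\pi(0)=1$. In that case $\rho(A,w)=0$, and $\|\rho(A',w')\|\le\|\pi(A')w'\|\to0$ as $(A',w')\to(A,w)$. ∎

## 5. Shifting the inner method

Shifted matrices are commonly used as preconditioners; see, e.g., [3]. Here the shift serves to prevent breakdown. Since $\mathcal K_m(A+\sigma I,w)=\mathcal K_m(A,w)$, the resulting method belongs to the class of section 2. Only the diagonal of the small inner Hessenberg matrix changes.

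**Theorem 5.1.** *Let $A$ be nonsingular and $r_0\ne0$. There is a finite set $\Sigma\subset\mathbb R$, depending on $A$ and $r_0$, with the following property. Let $\sigma\in\mathbb R\setminus\Sigma$, let the $m_j\ge1$ be arbitrary, and let $z_j$ be the $m_j$th GMRES iterate for $(A+\sigma I)z=w_j$. Then FGMRES stops at cycle $g$ with $Ax_g=b$, and*

$$\operatorname{rank}Z_k=k,\qquad\dim\mathcal R(\mathcal B_k)=\min\{p_k,g\},\qquad k=1,\dots,g.$$

*Proof.* Fix a schedule and apply Lemma 4.1 with $\theta=\sigma$ and $M=A+\sigma I$. By Lemma 2.1, it is enough to show for all large $\sigma$ that the growth is maximal, that $k_*=g$, and that $\bar T_g$ is nonsingular.

For $\sigma>\|A\|$ the growth is maximal by Corollary 3.3(b). Comparison with the trial vector $w_j/\sigma$ gives $\|w_j-Mz_j\|\le\|A\|/\sigma$. Since $\sigma M^{-1}=I+O(1/\sigma)$, we obtain

$$\sigma z_j=w_j+O(1/\sigma),\qquad\sigma\to+\infty.$$

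Let $v_1,\dots,v_g$ be the ordinary Arnoldi vectors for $(A,r_0)$, with square Hessenberg matrix $H=(h_{ij})$. Then $h_{j+1,j}>0$ for $j<g$. Multiply (2.1) by $\sigma$ and use induction on $j$. For large $\sigma$ the vectors $w_1,\dots,w_g$ exist, and $w_j\to v_j$. Thus $k_*=g$ and $\sigma\bar T_g\to H$. The matrix $H$ represents $A$ on the invariant subspace $\mathcal K_g(A,r_0)$, so it is nonsingular. Hence $\bar T_g$ is nonsingular for large $\sigma$. ∎

In particular, every sufficiently small nonzero shift is admissible, and a shift drawn from a continuous distribution is admissible with probability one.

*Example 5.2.* Let $A$ be the cyclic shift, $Ae_i=e_{i+1}$ with indices modulo $n$. Let $r_0=e_1$ and $m_1<n$. For $\sigma=0$ we have $z_1=0$, and the method breaks down at once. The set $\Sigma$ can therefore contain $0$, even for a normal matrix.

## 6. Breakdown and termination without a shift

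We now take $M=A$. For a fixed matrix the only free parameter is $r_0$, and choosing $r_0$ near an eigenvector seems to control only the first cycle. The next lemma shows that a sign symmetry controls all the cycles. It uses curves with rationally independent exponents, a standard device of valuation theory.

Let $\mathbb F^n=\mathcal U_1\oplus\dots\oplus\mathcal U_\ell$ be an orthogonal decomposition. Denote the orthogonal projector onto $\mathcal U_i$ by $Q_i$, and let $E_i=I-2Q_i$.

**Lemma 6.1.** *In Lemma 4.1, let $M=A$. Suppose that for each $i$ there is a diagonal matrix $S_i$ with diagonal entries $\pm1$ such that*

$$A(S_i\theta)=E_iA(\theta)E_i,\qquad r_0(S_i\theta)=E_ir_0(\theta). \tag{6.1}$$

*Let $a=(a_1,\dots,a_L)$ have real entries that are linearly independent over $\mathbb Q$, and put $\theta(\varepsilon)=(\varepsilon^{a_1},\dots,\varepsilon^{a_L})$. Then $\theta(\varepsilon)\in\Omega$ for all small $\varepsilon>0$. Moreover, for each fixed $j\le k_*$, the components $Q_i\hat w_j$ that are not identically zero satisfy*

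$$\|Q_i\hat w_j(\theta(\varepsilon))\|\sim c_i\varepsilon^{\alpha_i},\qquad\varepsilon\to0^+,$$

*with $c_i>0$ and pairwise distinct exponents $\alpha_i$.*

*Proof.* A nonzero polynomial has exactly one monomial $\theta^\nu$ that minimizes $a\cdot\nu$. Let $0\ne h\in\mathbb K$, and let $c\,\theta^{\nu}$, with $c\neq0$ and $\nu=\nu(h)\in\mathbb Z^L$, be the quotient of these terms of its numerator and denominator. For any sign matrix $S=\operatorname{diag}(s_1,\dots,s_L)$,

$$h(S\theta(\varepsilon))\sim S^{\nu}c\,\varepsilon^{a\cdot\nu},\qquad S^\nu:=\prod_l s_l^{\nu_l}. \tag{6.2}$$

Taking $h=P$ and $S=I$ proves the first assertion.

The substitution $\theta\mapsto S_i\theta$ is an automorphism of $\mathbb K$ that commutes with conjugation. The recurrence (4.1) is equivariant under the unitary matrix $E_i$. Hence (6.1) implies

$$\hat w_j(S_i\theta)=E_i\hat w_j(\theta).$$

Use an orthonormal basis adapted to the decomposition. Let $h$ and $h'$ be nonzero coordinates of $\hat w_j$ belonging to $\mathcal U_i$ and $\mathcal U_{i'}$, with $i'\ne i$. Then $h(S_i\theta)=-h(\theta)$ and $h'(S_i\theta)=h'(\theta)$. By (6.2), $S_i^{\nu(h)}=-1$ and $S_i^{\nu(h')}=1$. Thus $\nu(h)\ne\nu(h')$, and so $a\cdot\nu(h)\ne a\cdot\nu(h')$. Since $\alpha_i$ is the minimum of $a\cdot\nu(h)$ over the nonzero coordinates belonging to $\mathcal U_i$, the $\alpha_i$ are distinct. ∎

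**Lemma 6.2.** *Under the hypotheses of Lemma 6.1, suppose that $A(\theta(\varepsilon))\to A_*$. Suppose also that for every $i$ and every unit vector $u\in\mathcal U_i$ there is a polynomial $\pi$ over $\mathbb F$ with*

$$\deg\pi\le\min_jm_j,\qquad\pi(0)=1,\qquad\|\pi(A_*)u\|\le\tfrac12 . \tag{6.3}$$

*Then $\bar T_1,\dots,\bar T_{k_*}$ are nonsingular throughout $\Omega$.*

*Proof.* We have $\|w_j\|=1$ and $\|\rho_j\|\le1$. Choose a sequence $\varepsilon\to0^+$ along which all these vectors converge. By Lemma 6.1, the limit $u$ of $w_j$ lies in a single $\mathcal U_i$. With $\pi$ as in (6.3), the minimizing property of GMRES gives

$$\lim\|\rho_j\|\le\lim\|\pi(A(\theta(\varepsilon)))w_j\|=\|\pi(A_*)u\|\le\tfrac12 .$$

By (2.2) and Lemma 2.2, each $\bar T_k$ tends to a nonsingular matrix. It is therefore nonsingular at some point of $\Omega$, and by Lemma 4.1 at every point of $\Omega$. ∎

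We can now prove the principal result on the unmodified method.

**Theorem 6.3.** *Let the nonsingular matrix $A$ be of one of the following types.*

(a) *$A$ is normal.*

(b) *$A=A_0+\sigma I$, where $A_0$ is any matrix and $\sigma\in\mathbb R$ lies outside a finite set depending on $A_0$.*

(c) *$A=X^{-1}A_0X$, where $A_0$ is any nonsingular matrix and $X$ lies outside a null set depending on $A_0$.*

*Then, for almost every $r_0\in\mathbb F^n$ and every schedule with all $m_j\ge2$, FGMRES with inner GMRES stops at a cycle $k_*\le d$, and*

$$Ax_{k_*}=b,\qquad \operatorname{rank}Z_k=k,\qquad \|r_k\|<\|r_{k-1}\|,\qquad k=1,\dots,k_*. \tag{6.4}$$

*Furthermore,*

$$\dim\mathcal R(\mathcal B_k)=\min\{p_k,d\},\qquad k=1,\dots,k_*, \tag{6.5}$$

*provided, in case (a) with $\mathbb F=\mathbb R$, that $A$ has no purely imaginary eigenvalue.*

*Proof.* Fix a schedule. By Lemma 2.1, (6.4) follows if all the $\bar T_k$ are nonsingular. Since $g=d$ for almost every $r_0$, (6.5) amounts to maximal growth. Complex parameters are represented by their real and imaginary parts.

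*Case (a), termination.* Let $\chi_1,\dots,\chi_\ell$ be the irreducible factors over $\mathbb F$ of the minimal polynomial, scaled so that $\chi_i(0)=1$. They have degree one or two. The subspaces $\mathcal U_i=\ker\chi_i(A)$ form an orthogonal decomposition of $\mathbb F^n$, and each $E_i$ commutes with $A$.

Let $\theta$ consist of the coordinates of $r_0$ in an adapted orthonormal basis, and let $S_i$ change the signs of those belonging to $\mathcal U_i$. Then (6.1) holds, and (6.3) holds with $A_*=A$ and $\pi=\chi_i$. Lemma 6.2 gives (6.4) on $\Omega$.

*Case (a), growth.* By Lemmas 3.2 and 4.1, it suffices to show that every cycle is full at $\theta(\varepsilon)$ for small $\varepsilon$. Fix $j$ and put $m=m_j$. By Lemma 6.1 we may renumber the subspaces so that the nonzero norms $\omega_i=\|Q_iw_j\|$ are $\omega_1,\dots,\omega_t$, with $\omega_{i+1}/\omega_i\to0$. Then $\gamma(w_j)=\deg(\chi_1\cdots\chi_t)$. If this is at most $m$, then $z_j=A^{-1}w_j$ and the cycle is full.

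Otherwise, let $l$ be the first index with $\deg(\chi_1\cdots\chi_l)>m$. The polynomial $\chi=\chi_1\cdots\chi_{l-1}$ has degree $m$ or $m-1$. Let $\lambda_i$ be a root of $\chi_i$. For every polynomial $\psi$ over $\mathbb F$, normality gives

$$\|\psi(A)w_j\|^2=\sum_{i=1}^t|\psi(\lambda_i)|^2\omega_i^2 .$$

Let $\pi_\varepsilon$ be the inner residual polynomial, which is unique because $\gamma(w_j)>m$. Let $\Psi$ be the set of multiples $\psi$ of $\chi$ over $\mathbb F$ with $\deg\psi\le m$ and $\psi(0)=1$. For each fixed $\psi\in\Psi$, minimality yields

$$\sum_{i=1}^l|\pi_\varepsilon(\lambda_i)|^2\frac{\omega_i^2}{\omega_l^2}\le|\psi(\lambda_l)|^2+o(1). \tag{6.6}$$

Hence $\pi_\varepsilon$ tends to zero at the roots of $\chi$ and is bounded at the roots of $\chi_l$. These are at least $m+1$ distinct points, so the coefficients of $\pi_\varepsilon$ are bounded. By (6.6), every limit point $\pi_0$ belongs to $\Psi$ and minimizes $|\psi(\lambda_l)|$ over $\Psi$.

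If $\deg\chi=m$, then $\pi_0=\chi$. If $\deg\chi=m-1$, then $\deg\chi_l=2$ and $\mathbb F=\mathbb R$. Since $\chi(\lambda_l)\ne0$, the minimizer is

$$\pi_0(\xi)=(1-\kappa\xi)\chi(\xi),\qquad\kappa=\operatorname{Re}\lambda_l/|\lambda_l|^2,$$

and $\kappa\ne0$ by hypothesis. In both cases $\deg\pi_\varepsilon=m$ for small $\varepsilon$. As $\gamma(w_j)>m$, this means that $\delta_j=m$.

*Case (b).* Apply Lemma 4.1 with $\theta=(\sigma,r_0)$. For $\sigma>2\|A_0\|$ we have

$$\|\rho_j\|\le\|(I-A/\sigma)w_j\|\le\tfrac12,$$

and $v^*Av\ne0$ for all $v\ne0$. By Lemma 2.2 and Corollary 3.3(b), all the $\bar T_k$ are nonsingular and the growth is maximal on this open set, hence on $\Omega$. The polynomial $P(\sigma,\cdot)$ vanishes identically for only finitely many $\sigma$. For every other $\sigma$, its zeros form a null set of vectors $r_0$.

*Case (c), termination.* After absorbing a unitary factor into $X$, we may assume that $A_0$ is in Schur form over $\mathbb F$. It is then block upper triangular, with $\ell$ nonsingular diagonal blocks of order at most two. Let $\mathcal U_i$ be the corresponding coordinate subspaces, and put

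$$X=(I+Y)\sum_{i=1}^\ell\tau_iQ_i,\qquad\theta=(\tau_1,\dots,\tau_\ell,Y,r_0),$$

with real $\tau_i$. Let $S_i$ change the signs of $\tau_i$ and of $Q_ir_0$. This replaces $X$ with $XE_i$, so (6.1) holds.

Choose rationally independent positive exponents such that those of $\tau_1,\dots,\tau_\ell$ increase and those of the entries of $Y$ are larger still. Block $(i,i')$ of $A$ equals

$$\frac{\tau_{i'}}{\tau_i}\bigl((A_0)_{ii'}+O(\|Y\|)\bigr).$$

For $i'>i$ it tends to zero because $\tau_{i'}/\tau_i\to0$. For $i'<i$ it is $O(\|Y\|/\tau_\ell)$ and also tends to zero. Thus $A_*$ is the block diagonal part of $A_0$, and the characteristic polynomials of its blocks, scaled to equal one at zero, satisfy (6.3). Lemma 6.2 gives (6.4) on $\Omega$.

Now fix nonzero $\tau_1,\dots,\tau_\ell$ for which $P$ does not vanish identically in $(Y,r_0)$. The map $Y\mapsto X$ is an affine bijection, so (6.4) holds for almost every $(X,r_0)$.

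*Case (c), growth.* Let $k$ be the first index with $p_k\ge d$. Consider the model pair $A'=\operatorname{diag}(1,\dots,d)$, $r'=(1,\dots,1)^T$, for which the grade is $d$. By Corollary 3.3(b), Theorem 3.1, and Lemma 3.2, its run has at least $k$ cycles, with $\delta_j=m_j$ for $j<k$.

Take $v$ of grade $d$ with respect to $A_0$. Choose a nonsingular $X$ such that $X^{-1}A_0^iv$ equals $(A')^ir'$ padded with zeros, for $0\le i<d$, and put $r_0=X^{-1}v$. The first $k-1$ cycles for $(A,r_0)$ involve only vectors $\psi(A)r_0$ with $\deg\psi\le p_{k-1}<d$. They therefore reproduce the cycles of the model, and Lemma 3.2 gives $\dim\mathcal R(\mathcal B_j)=\min\{p_j,d\}$ for $j\le k$.

By Lemma 4.2 these dimensions cannot decrease under small perturbations of $(X,r_0)$, and they are already the largest possible. In later cycles the dimension remains $d$. Thus (6.5) holds on an open set, and by Lemma 4.1 for almost every $(X,r_0)$. Fubini's theorem completes the proof. ∎

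We add four observations on the scope of Theorem 6.3.

First, the exceptions cannot simply be removed. Example 5.2 shows that exceptional initial residuals exist in (a). Example 3.4 shows that, for (6.5), the proviso on imaginary eigenvalues and the exceptional shifts in (b) are needed over $\mathbb R$.

Second, (a) includes all nonsingular real symmetric and complex Hermitian matrices, definite or not, with no restriction on the condition number. The inner solves may be arbitrarily poor. For instance, if $r_0$ is close to $e_1$ in Example 5.2, then $\|\rho_1\|$ is close to one, far above the threshold of [4].

Third, the termination proof for (a) applies to any nonsingular orthogonal direct sum of blocks on each of which $\min_jm_j$ GMRES steps at least halve every residual. Nonnormal blocks of order at most $\min_j m_j$ are an example. Thus, for almost every $r_0$, the threshold of [4] need only be met block by block.

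Finally, (c) says that for every nonsingular $A_0$ and almost every inner product, the method run in that inner product succeeds for almost every $r_0$. The proof of (b), applied on the open set $\|A-I\|<1/2$, also gives (6.4) and (6.5) for almost every pair $(A,r_0)$ with $A$ in a given linear space of matrices containing $I$. Any sparsity pattern that includes the diagonal defines such a space.

## 7. The number of cycles

When $g=n$, $m_j=m$, and the growth is maximal, the inner bases span $\mathbb F^n$ after $\lceil n/m\rceil$ cycles. One might expect the method to terminate at that point. We show that the bound $k_*\le n$ is in fact attained generically.

**Proposition 7.1.** *Let $m_j=m$, with $2\le m<n$. For almost every pair $(A,r_0)\in\mathbb F^{n\times n}\times\mathbb F^n$, FGMRES with inner GMRES reaches the solution at cycle $n$ and not earlier.*

*Proof.* In view of the last observation in section 6 and Lemma 2.1, we need only show that $k_*=n$ almost everywhere. By Lemmas 4.1 and 4.2, one example suffices. By induction on $n\ge m+1$, we construct a real pair such that

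$$k_*=n,\qquad z_j\ne0,\qquad\gamma(w_j)\ge m,\qquad j=1,\dots,n. \tag{7.1}$$

Limits of unit vectors are understood up to sign.

For $n=m+1$, let $A=I+\varepsilon C$ and $r_0=e_1$, where $C$ is the cyclic shift and $\varepsilon\to0^+$. Indices are taken modulo $n$. Suppose that $w_j\to e_i$. Then $w_j$ has grade $n$ for small $\varepsilon$, so $\rho_j\neq0$. This vector is normal to the hyperplane $A\mathcal K_m(C,w_j)$, which tends to $e_{i-1}^\perp$. Hence $\rho_j/\|\rho_j\|\to e_{i-1}$. The vector $w_{j+1}$ is obtained by orthogonalizing $-\rho_j$ against $w_1,\dots,w_j$. By induction, $w_j$ exists and tends to $e_{2-j}$ for $j=1,\dots,n$. Also $z_j\ne0$ by Corollary 3.3(b). This proves (7.1).

Now let $(A',r')$ satisfy (7.1) in order $n$. Let $\phi$ be the right-hand side of (3.2) for $j=n$. It is a nonzero polynomial, of degree $D_n$. Choose a real $\lambda\ne0$ with $\phi(\lambda)\ne0$, and set

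$$A=\begin{bmatrix}A'&r'\\0&\lambda\end{bmatrix},\qquad r_0=\begin{bmatrix}r'\\\varepsilon\end{bmatrix}.$$

For $\varepsilon=0$ the run is that of $(A',r')$. Since $\gamma(w_j)\ge m$, the inner least squares problems have full column rank. The polynomials $q_j$ and the coefficients $t_{ij}$ of the first $n$ cycles are therefore continuous at $\varepsilon=0$. The conditions $z_j\ne0$ and $\gamma(w_j)\ge m$, $j\le n$, persist for small $\varepsilon$.

In cycle $n$, the right-hand side of (2.1) is $\phi_\varepsilon(A)r_0$ for a polynomial $\phi_\varepsilon\to\phi$. Its last entry is $\varepsilon\phi_\varepsilon(\lambda)$, which is nonzero for small $\varepsilon\ne0$. Hence $k_*=n+1$, and by orthogonality $w_{n+1}\to e_{n+1}$. The vector $e_{n+1}$ has grade $n+1$, because $(A-\lambda I)e_{n+1}$ is $r'$ padded with a zero and $r'$ has grade $n$. Moreover, $e_{n+1}^*Ae_{n+1}=\lambda\ne0$. For small $\varepsilon\neq0$ it follows that $\gamma(w_{n+1})=n+1$ and $z_{n+1}\ne0$. This is (7.1) in order $n+1$. ∎

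## 8. Conclusion

As long as the inner iterates are nonzero, the inner bases of a flexible inner-outer method span a Krylov subspace whose dimension is determined by the degrees of those iterates. For Galerkin inner methods, and for inner GMRES when the field of values excludes the origin, the lower bound $m+k-1$ becomes the equality $\min\{km,g\}$. This holds with or without truncation.

For untruncated FGMRES we have also proved finite termination with no accuracy requirement on the inner GMRES solves. A generic inner shift gives it for every nonsingular system. Without a shift, and with at least two inner steps per cycle, it holds for almost every initial residual for the matrices of Theorem 6.3, which include all nonsingular normal matrices.

The remaining question is whether some fixed nonnormal matrix makes the unshifted method, with $m_j\ge2$, break down before reaching the solution on a set of initial residuals of positive measure. By Lemma 4.1, such a matrix would fail for almost every initial residual under some schedule. By Theorem 6.3(b), each line $\{A_0+\sigma I:\sigma\in\mathbb R\}$ contains at most finitely many such matrices.

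## References

[1] P. N. Brown, *A theoretical comparison of the Arnoldi and GMRES algorithms*, SIAM J. Sci. Statist. Comput., 12 (1991), pp. 58–78.

[2] S. C. Eisenstat, H. C. Elman, and M. H. Schultz, *Variational iterative methods for nonsymmetric systems of linear equations*, SIAM J. Numer. Anal., 20 (1983), pp. 345–357.

[3] Y. A. Erlangga, C. Vuik, and C. W. Oosterlee, *On a class of preconditioners for solving the Helmholtz equation*, Appl. Numer. Math., 50 (2004), pp. 409–425.

[4] S. Güttel and L. Nyman, *Flexible GMRES converges in two phases*, arXiv:2604.27971, 2026.

[5] S. Güttel and L. Nyman, *An Elman-type bound for flexible GMRES*, arXiv:2612.06045, 2026.

[6] S. Güttel and J. W. Pearson, *fastGMRES: Robust randomized GMRES via flexible GMRES*, arXiv:2506.18408.

[7] W. Joubert, *Lanczos methods for the solution of nonsymmetric systems of linear equations*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 926–943.

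[8] Y. Saad, *A flexible inner-outer preconditioned GMRES algorithm*, SIAM J. Sci. Comput., 14 (1993), pp. 461–469.

[9] V. Simoncini, *On the convergence of restarted Krylov subspace methods*, SIAM J. Matrix Anal. Appl., 22 (2000), pp. 430–452.

[10] V. Simoncini and D. B. Szyld, *Flexible inner-outer Krylov subspace methods*, SIAM J. Numer. Anal., 40 (2003), pp. 2219–2239.

[11] D. B. Szyld and J. A. Vogel, *FQMR: A flexible quasi-minimal residual method with inexact preconditioning*, SIAM J. Sci. Comput., 23 (2001), pp. 363–380.

[12] H. A. van der Vorst and C. Vuik, *GMRESR: A family of nested GMRES methods*, Numer. Linear Algebra Appl., 1 (1994), pp. 369–386.

[13] C. Vuik, *New insights in GMRES-like methods with variable preconditioners*, J. Comput. Appl. Math., 61 (1995), pp. 189–204.
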